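\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\fh}{\widehat f_N}
\newcommand{\one}{\mathbf 1_{[0,1]}}
\newcommand{\CQFD}{\hfill\rule{2mm}{2mm}\medbreak}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\bf SHARP RATES FOR THE LINEAR PROGRAMMING\\[6pt] FRONTIER ESTIMATE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\

\noindent Bouchard, Girard, Iouditski and Nazin estimate the frontier of $N$ uniform points by the kernel combination of least surface that covers them. For Lipschitz frontiers they obtain the $L_1$ rate $(\log N/N)^{1/4}$. We prove that the same estimate, under the same assumptions on the frontier and the kernel, converges at the rate $N^{-4/11}$, and that this exponent cannot be increased. The result follows from upper and lower bounds in terms of the Fourier transform of the kernel, which also give the sharp exponent $2/5$ for the Epanechnikov kernel and the exact rate $N^{-1/2}(\log N)^{1/4}$ for the Gaussian kernel. Band-limited kernels attain the minimax rate $N^{-1/2}$ with $O(\sqrt N)$ support vectors. The Laplace kernel attains the minimax rate $N^{-\beta/(1+\beta)}$ for every H\"older index $\beta\le2$. Thus the extra constraints, boundary corrections, periodicity assumptions and logarithmic factors of later versions of the method can all be dispensed with.

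\section{Introduction}

Recovering a set from random points that fall inside it is a common task in outlier detection, image analysis and the measurement of productive efficiency. In the last application the set has the form
\begin{equation}\label{S}
S=\{(x,y):\ 0\le x\le1,\ 0\le y\le f(x)\},
\end{equation}
and the object of interest is the frontier $f$.

The study of this problem goes back to {\sc Geffroy}~\cite{Gef}, who used the highest observation in each vertical strip. Piecewise polynomial versions of his estimate are treated by {\sc Korostelev} \& {\sc Tsybakov}~\cite{KT}. They show that, for a uniform sample of size $N$, the minimax $L_1$ rate over $\beta$-H\"older frontiers is $N^{-\beta/(1+\beta)}$. Adaptation to $\beta$ in a related regression model is due to {\sc Jirak} {\it et al}~\cite{JMR}.

{\sc Bouchard} {\it et al}~\cite{BGIN} proposed a smooth estimate that needs no partition. It is the nonnegative combination of kernels, centred at the observations, which covers the sample with least surface. For Lipschitz $f$ and bandwidth $h$, their Theorem~1 bounds the $L_1$ error by a multiple of $\max\{h,(\log N/(Nh^2))^{1/2}\}$. This gives $(\log N/N)^{1/4}$ at best.

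To our knowledge, all faster rates for this method were obtained by changing the linear program. Bounding each coefficient gives $(\log N/N)^{1/3}$ \cite[Theorem~2]{BGIN}. {\sc Girard} {\it et al}~\cite{GIN} reach $(\log N/N)^{\beta/(1+\beta)}$ for $\beta\le1$. They correct the kernel at the endpoints and add constraints that involve the H\"older constant and an upper bound on $f$. {\sc Nazin} \& {\sc Girard}~\cite{NG} extend this rate to $1<\beta\le2$, with further constraints and for periodic $f$.

Here we return to the original program and determine how fast it converges. The answer depends on the kernel. The best exponent valid for all kernels allowed in \cite{BGIN} is $4/11$. With a suitable kernel the original program is exactly rate optimal, and improves on the bounds of \cite{GIN,NG} over their whole range of $\beta$. We also bound the number of support vectors, which was observed to be small in the simulations of \cite{BGIN}.

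Section~\ref{def} recalls the estimate and Section~\ref{main} states the results. They are proved in Section~\ref{proofs}, with three analytic lemmas deferred to the Appendix.

\section{Boundary estimates}\label{def}

\subsection{The linear programming problem}

The pairs $(X_i,Y_i)$, $i=1,\dots,N$, are independent and uniform on the set (\ref{S}). We put $f=0$ outside $[0,1]$ and $C_f=\int f$. For a kernel $K$, write $K_h(t)=K(t/h)/h$ and
$$
f_\alpha(x)=\sum_{i=1}^N\alpha_iK_h(x-X_i).
$$
A function $g$ {\em covers} the sample if $g(X_i)\ge Y_i$ for all $i$. The estimate of \cite{BGIN} is $\fh=f_{\widehat\alpha}$, where $\widehat\alpha$ is any solution of
\begin{equation}\label{LP}
J^*=\min\Big\{\sum_{i=1}^N\alpha_i:\ \alpha\ge0,\ f_\alpha\text{ covers the sample}\Big\}.
\end{equation}
We set $\fh=0$ if the program is infeasible. Otherwise $J^*=\int_\R\fh$. The observations with $\widehat\alpha_i>0$ are the support vectors.

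\subsection{Comparison with other methods}

The proofs in \cite{BGIN,GIN,NG} bound a derivative of the estimate and deduce a pointwise lower bound on it. The additional constraints serve this purpose. We work in $L_1$ instead, and use the fact that no member of a small family of large regions can be free of observations. This is a classical argument in boundary estimation; see \cite{KT} and, for one-sided brackets, {\sc Reiss} \& {\sc Schmidt-Hieber}~\cite{RS}.

The family of regions is built with Maurey's sampling method \cite{Pis}, applied scale by scale as in {\sc Ball} \& {\sc Pajor}~\cite{BP}. It is localized by a convexity device of {\sc van de Geer}~\cite{vdG}. Entropy bounds for mixtures of a fixed kernel with polynomial Fourier decay were given by {\sc Gao} \& {\sc van der Vaart}~\cite{GV}; we need local bounds that are uniform in $h$ and free of logarithms. For the Laplace kernel, (\ref{LP}) turns out to be a convex hull computation, related to the rolling-ball method of {\sc Hall} {\it et al}~\cite{HPT}.

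\section{Main results}\label{main}

We use the assumptions of \cite{BGIN}. For the frontier they are:
\begin{itemize}
\item[A1.] $f$ is Borel and $0<f_{\min}\le f\le f_{\max}<\infty$ on $[0,1]$;
\item[A2.] $f$ is Lipschitz on $[0,1]$, with constant $L_f$.
\end{itemize}
For the kernel they amount to:
\begin{itemize}
\item[B.] $K$ is an even probability density, Lipschitz with constant $L_K$, and $\int t^2K(t)\,dt<\infty$.
\end{itemize}
Assumptions A1 and B hold throughout, while A2 is used only where stated. We write $n=Nh$ and consider deterministic bandwidths such that
\begin{itemize}
\item[H.] $h\to0$, and $n\ge N^\gamma$ for some $\gamma>0$ and all large $N$.
\end{itemize}
Every bandwidth allowed in Theorem~1 of \cite{BGIN} satisfies H.

The norm $\|\cdot\|_1$ is that of $L_1[0,1]$. The positive constants $c,C$ may change from line to line. They depend only on $K,\gamma,f_{\min},f_{\max}$ and on the smoothness parameters of $f$, when these are assumed. A statement holds {\em with overwhelming probability} (w.o.p.) if, for every $a$, it fails with probability $O(N^{-a})$, uniformly in $f$. For fixed $f$ it then holds almost surely for all large $N$.

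Let $\Omega(x,t)$ be the oscillation of $f$ on $(x-t,x+t)$, and let
$$
\tau(t)=\int_\R\Omega(x,t)\,dx
$$
be the averaged modulus of {\sc Sendov} \& {\sc Popov}~\cite{SP}. The jump of $f$ at $0$ gives $\tau(h)\ge2f_{\min}h$. One has $\tau(h)=O(h)$ under A2, and more generally if $f$ has bounded variation. If $f$ is $\beta$-H\"older with $\beta\le1$, then $\tau(h)=O(h^\beta)$.

The kernel enters through $\varphi(\omega)=\int K(t)e^{-i\omega t}dt$ and
$$
\rho(M)^2=M^{-5/2}\int_{|\omega|>M}|\omega|^{3/2}\varphi(\omega)^2\,d\omega,
\qquad
\varepsilon_K(n)=\inf_{M\ge1}\Big\{\frac Mn+\rho(M)\Big\}.
$$

\begin{Theo}\label{T1}
Under A1, B and H, w.o.p.\ the program (\ref{LP}) is feasible and each of its solutions satisfies
$$
\|\fh-f\|_1\le C\big(\tau(h)+\varepsilon_K(Nh)\big)\le C'\big(\tau(h)+(Nh)^{-4/7}\big).
$$
Moreover, w.o.p.\ every vertex solution has at most $CN(\tau(h)+\varepsilon_K(Nh))$ support vectors.
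\end{Theo}

We say that $K$ has {\em decay} $s$ if $\int_{|\omega|>M}\varphi^2=O(M^{1-2s})$ as $M\to\infty$. For $s>5/4$, a dyadic summation then gives $\rho(M)\le CM^{-s}$, and so
\begin{equation}\label{decay}
\varepsilon_K(n)\le Cn^{-s/(s+1)}.
\end{equation}
By Lemma~\ref{Lker} below, every kernel satisfying B has decay $4/3$. A compactly supported or unimodal kernel has $K'\in L_2$, hence decay $3/2$. For an integer $s\ge2$, the kernel proportional to $(1-t^2)_+^{s-1}$ has decay $s$. For the Gaussian kernel, $\rho(M)\le Ce^{-M^2/2}$. If $\varphi$ has compact support, as for $K\propto(\sin t/t)^4$, then $\varepsilon_K(n)\le C/n$. Balancing the two terms in Theorem~\ref{T1} gives the following rates.

\begin{Coro}\label{C1}
Let $f$ satisfy A1 and either A2 or a bound on its total variation. For $h\asymp r_N$ as in the table, w.o.p.\ $\|\fh-f\|_1=O(r_N)$ and vertex solutions have $O(Nr_N)$ support vectors.
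\begin{center}
\begin{tabular}{|l|l|}\hline
Kernel & $r_N$\\ \hline
any kernel satisfying B & $N^{-4/11}$\\
compactly supported or unimodal & $N^{-3/8}$\\
proportional to $(1-t^2)_+^{s-1}$, $s=2,3,\dots$ & $N^{-s/(2s+1)}$\\
Gaussian & $N^{-1/2}(\log N)^{1/4}$\\
$\varphi$ compactly supported & $N^{-1/2}$\\ \hline
\end{tabular}
\end{center}
\end{Coro}

The first line already beats the rate $(\log N/N)^{1/3}$ of the modified estimate in \cite{BGIN}, and the last line is minimax. The next theorem shows that the high frequencies of $K$ really do limit the accuracy, for every frontier.

\begin{Theo}\label{T2}
Assume A1, B and H. Let $M=M_N\ge1$ and $q=q_N\in(0,1]$ satisfy
\begin{equation}\label{quant}
\mathrm{Leb}\{\omega\in[0,M]:|\varphi(\omega)|<q\}\le\frac{M}{\log^3N},
\qquad \frac Mn\le\frac q{\log^3N}.
\end{equation}
Then w.o.p.\ $\|\fh-f\|_1\ge cM/n-C\tau(h)$.
\end{Theo}

\begin{Coro}\label{C2}
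The following statements hold for every bandwidth satisfying H.
\begin{itemize}
\item[(a)] There is a kernel satisfying B, not depending on the bandwidth, such that for every $f$ satisfying A1 and A2, w.o.p.
$$
\|\fh-f\|_1\ge c\Big(h+\frac{(Nh)^{-4/7}}{\log^4N}\Big)\ge\frac{cN^{-4/11}}{\log^4N}.
$$
\item[(b)] Let $K\propto(1-t^2)_+^{s-1}$ with $s\ge2$ an integer. There are frontiers $f_N$, with values in $[1/2,3/2]$ and Lipschitz constant depending only on $s$, for which w.o.p.
$$
\|\fh-f_N\|_1\ge c\Big(h+\frac{(Nh)^{-s/(s+1)}}{\log^4N}\Big)\ge\frac{cN^{-s/(2s+1)}}{\log^4N}.
$$
\item[(c)] For the Gaussian kernel and every $f$ satisfying A1 and A2, w.o.p.
$$
\|\fh-f\|_1\asymp h+\frac{\sqrt{\log N}}{Nh}.
$$
\end{itemize}
\end{Coro}

Hence the first and third lines of the table are sharp up to a logarithmic factor, which we do not determine. The fourth and fifth are sharp up to a constant.

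For the Laplace kernel the term $\tau(h)$ can be replaced by a smaller one, including at the endpoints. We call $f$ $\beta$-H\"older, for $1<\beta\le2$, if $f'$ is $(\beta-1)$-H\"older on $[0,1]$.

\begin{Theo}\label{T3}
Let $K(t)=e^{-|t|}/2$. Almost surely (\ref{LP}) has a unique solution, computable in $O(N\log N)$ operations. Let $f$ satisfy A1 and be $\beta$-H\"older with $0<\beta\le2$. There is a constant $h_0>0$ such that, for $1/N\le h\le h_0$, w.o.p.
$$
\|\fh-f\|_1\le C\big(h^{2\beta/(2-\beta)}+(Nh)^{-2/3}\big),
$$
where the first term is absent if $\beta=2$.
\end{Theo}

\begin{Coro}\label{C3}
In Theorem~\ref{T3}, take $h\asymp N^{-(2-\beta)/(2+2\beta)}$ with $h\le h_0$. Then w.o.p.\ $\|\fh-f\|_1=O(N^{-\beta/(1+\beta)})$, which is the minimax rate.
\end{Coro}

\section{Proofs}\label{proofs}

Throughout, $N$ is large. Divide $[0,1]$ into $k=\lfloor N/\log^2N\rfloor$ equal {\em cells} $I_j$ of length $\delta=1/k$. Put $d=\delta/h\asymp(\log^2N)/n$, so that $d\to0$ under H. Fix $R$ with $\int_0^RK\ge1/4$. Since $Rh\le1/2$, for every $x\in[0,1]$,
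\begin{equation}\label{quarter}
\int_0^1K_h(x-u)\,\mathbf 1\{|x-u|\le Rh\}\,du\ge\frac14 .
\end{equation}
Functions called $w$ vanish outside $[0,1]$.

\subsection{Upper bound for the surface}

\begin{lemma}\label{Lmaj}
There is a deterministic function $w_f$, constant on each cell, with $f\le w_f\le5f_{\max}$,
$$
K_h*w_f\ge f\ \text{ on }\R,\qquad \int w_f\le C_f+C\tau(h).
$$
\end{lemma}

\noindent{\bf Proof.} For $x\in[0,1]$ let $D(x)=(f-K_h*f)_+(x)$. On $I_j$ set
$$
w_f=\sup_{I_j}f+4\sup\{D(x):\ x\in[0,1],\ \mathrm{dist}(x,I_j)\le Rh\}.
$$
By (\ref{quarter}), $K_h*w_f\ge K_h*f+D\ge f$ on $[0,1]$. Since $D(x)\le\int K(t)|f(x)-f(x-ht)|\,dt$ and $\delta<h$,
$$
w_f(u)\le f(u)+\Omega(u,h)+4\int K(t)\,\Omega\big(u,(|t|+R+2)h\big)\,dt .
$$
An interval of radius $jh$ is a union of $2j-1$ overlapping intervals of radius $h$, so $\tau(\lambda h)\le2(\lambda+1)\tau(h)$ for $\lambda>0$. Integrate in $u$ and use $\int|t|K<\infty$. \CQFD

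We now move the mass of $w$ onto the observations. For each $i$, record the index $j$ if $(X_i,Y_i)\in I_j\times[0,f_{\min}/2]$, and record the point itself if it lies in none of these rectangles. Let $\mathcal G$ be the $\sigma$-field generated by these records.

\begin{lemma}\label{Ldisc}
Let $M=M_N\ge1$. Let $w$ be a $\mathcal G$-measurable function with $0\le w\le C$ and oscillation at most $Md$ on each cell. Then w.o.p.\ there is $\alpha\ge0$ with
$$
f_\alpha\ge K_h*w\ \text{ on }[0,1],\qquad \sum\alpha_i\le\int w+o(M/n).
$$
\end{lemma}

\noindent{\bf Proof.} 1. Each rectangle has probability at least $c(\log^2N)/N$, so w.o.p.\ all are occupied. Let $U_j$ be the abscissa of the observation of least index in the $j$th rectangle. Given $\mathcal G$, the $U_j$ are independent and uniform on their cells. Thus
$$
g(x)=\delta\sum_jw(U_j)K_h(x-U_j)
$$
has conditional mean $K_h*w(x)$.

\medskip\noindent 2. Let $o_j$ and $b_j$ be the oscillation and the infimum of $K$ on $(x-I_j)/h$. The $j$th term of $g(x)$ ranges over an interval of length at most $d(Co_j+Md\,b_j)$. We have $\sum b_j^2\le d^{-1}\int K^2$, and $\sum o_j^2\le Cd^{2/3}$ by Lemma~\ref{Lker}. The squared lengths therefore sum to at most $C(d^{8/3}+M^2d^3)$. By Hoeffding's inequality,
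$$
|g(x)-K_h*w(x)|\le\eta:=C(d^{4/3}+Md^{3/2})\log N
$$
except with probability $2e^{-2\log^2N}$. Both functions are $CN^2$-Lipschitz. A union bound over a grid of mesh $N^{-4}$ makes the inequality uniform on $[0,1]$, w.o.p. Hoeffding's inequality also gives $\delta\sum w(U_j)\le\int w+\eta$ w.o.p.

\medskip\noindent 3. The same argument for $w=\one$, together with (\ref{quarter}), shows that w.o.p.\ $g_1=\delta\sum_jK_h(\cdot-U_j)\ge1/5$ on $[0,1]$. Take $f_\alpha=g+5\eta g_1$. Then $\sum\alpha_i\le\int w+6\eta$, and $\eta=o(M/n)$ by H. \CQFD

Applying Lemma~\ref{Ldisc} to $w_f$ with $M=1$, we find that w.o.p.\ (\ref{LP}) is feasible and
\begin{equation}\label{UB}
J^*\le\int w_f+1/n\le C_f+C\tau(h)+1/n .
\end{equation}

\subsection{Lower bound for covering functions}

A {\em bracket} is a pair of functions $a\le b$ on $[0,1]$. It contains $u$ if $a\le u\le b$ on $[0,1]$, and its width is $\|b-a\|_1$. Let $\mathcal U(r)$ be the set of functions $u=K_h*\nu$ such that $\int_\R|u|\le r$ and $\nu$ is a signed measure on $[0,1]$ of total variation at most $10f_{\max}+1$. Put
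$$
g_0=K_h*w_f,\qquad\Delta=\tau(h)+\varepsilon_K(n),\qquad r=\kappa\Delta .
$$

\begin{lemma}\label{Llow}
If the constant $\kappa$ is large enough, then w.o.p.\ the following holds for all $u\in\mathcal U(r)$ such that $g_0+u$ is nonnegative and covers the sample:
$$
\int_0^1(f-g_0-u)_+\le r/3,\qquad \mathrm{Card}\{i:(g_0+u)(X_i)=Y_i\}\le CN\Delta .
$$
\end{lemma}

\noindent{\bf Proof.} Choose $M\ge1$ with $M/n+\rho(M)\le2\Delta$, and let $m=\lceil M/h\rceil\le4N\Delta$. By Lemma~\ref{Lbr}, $\mathcal U(r)$ is covered by $e^{CN\Delta}$ deterministic brackets of width at most $r/8+C\Delta$, where $C$ does not depend on $\kappa$. For large $\kappa$ the width is at most $r/6$. Note that $N\Delta\ge N(2f_{\min}h+1/n)\ge c\sqrt N$.

Suppose that the first inequality fails for some $u$, contained in the bracket $(a,b)$. The region $S\cap\{y>g_0(x)+b(x)\}$ then has area at least $r/6$ and contains no observation. The probability that this happens for some bracket is at most
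$$
\exp\big(CN\Delta-Nr/(6f_{\max})\big)\le e^{-N\Delta},
$$
provided $\kappa$ is large. Fix such a $\kappa$.

The observations on the graph of $g_0+u$ lie in $S\cap\{y\ge g_0(x)+a(x)\}$. Since $g_0\ge f$, this region has area at most $\|a\|_1\le2r$. The number $Z$ of observations in it satisfies $P(Z\ge z)\le\exp(4Nr/C_f-z)$. A union bound over the brackets gives the second inequality. \CQFD

\subsection{Proof of Theorem \ref{T1}}

Work on the event where (\ref{UB}) and Lemma~\ref{Llow} hold. The function $u=\fh-g_0$ equals $K_h*\nu$, where $\nu$ has total variation at most $10f_{\max}+1$. By (\ref{UB}), $\int_\R u\le1/n\le\Delta$.

Suppose that $\int_\R|u|>r$, and let $t=r/\int_\R|u|$. Then $tu\in\mathcal U(r)$. The function $g_0+tu$ is a convex combination of $g_0$ and $\fh$, so it is nonnegative and covers the sample. On the one hand,
$$
\int_\R(tu)_-=\frac12\Big(r-t\int_\R u\Big)\ge\frac{r-\Delta}2 .
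$$
On the other hand, $(tu)_-\le(g_0-f)+(f-g_0-tu)_+$, and the last term vanishes outside $[0,1]$. Lemmas~\ref{Lmaj} and~\ref{Llow} give $\int_\R(tu)_-\le C\Delta+r/3$, with $C$ independent of $\kappa$. For large $\kappa$ these two bounds contradict each other.

Hence $u\in\mathcal U(r)$ and $\|\fh-f\|_1\le r+C\tau(h)\le C\Delta$. The bound $\varepsilon_K(n)\le Cn^{-4/7}$ follows from (\ref{decay}) and Lemma~\ref{Lker}.

At a vertex of the feasible set, at least $N$ constraints are active. The number of nonzero coefficients is therefore at most $\mathrm{Card}\{i:\fh(X_i)=Y_i\}$, which Lemma~\ref{Llow} bounds. \CQFD

\subsection{Proof of Theorem \ref{T2}}

We construct a feasible function whose surface is smaller than $C_f$. It has a narrow peak at each observation close to the frontier, and runs below $f$ elsewhere.

The claim is trivial if $M/n\le h$, so assume that $M/n>h$. Then $m=M/h$ satisfies $\sqrt N\le m\le N$. Put
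$$
\epsilon=\frac{C_fM}{8\pi n},\qquad \xi_i=\mathbf 1\{Y_i>f(X_i)-\epsilon\},\qquad
\sigma=\sum_i\xi_i\delta_{X_i}-\frac m{8\pi}\mathrm{Leb}|_{[0,1]},
$$
where $\delta_x$ is a unit mass at $x$. By (\ref{quant}), $\epsilon\le Cq/\log^3N<f_{\min}/2$. Hence $\sigma$ is a centred, $\mathcal G$-measurable random measure.

\medskip\noindent 1. Consider the Fej\'er function
$$
\psi(x)=\frac1m\int_{-m}^m\Big(1-\frac{|\omega|}m\Big)e^{i\omega x}d\omega .
$$
It is nonnegative, with $\psi(0)=1$ and $\int\psi=2\pi/m$. Therefore
\begin{equation}\label{fejer}
\psi*\sigma(X_i)\ge\xi_i-\frac14,\qquad \int_0^1\psi*\sigma\le\frac{2\pi}m\sum_i\xi_i\le\frac14+o(1),
\end{equation}
the last inequality holding w.o.p.

Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the part of the integral over $\{|\varphi(h\omega)|\ge q\}$. Define $\zeta$ as $\psi_1$, but with the integrand divided by $\varphi(h\omega)$. Then $K_h*\zeta=\psi_1$. By (\ref{quant}) and Plancherel's identity,
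$$
\|\psi_2\|_\infty+m\|\psi_2\|_2^2\le\frac C{\log^3N},\qquad
\|\zeta^{(j)}\|_\infty+\sqrt m\,\|\zeta^{(j)}\|_2\le\frac{Cm^j}q\quad(j=0,1,2).
$$

\medskip\noindent 2. For a bounded function $v\in L_2(\R)$ and a fixed $x$, Bernstein's inequality gives
$$
|v*\sigma(x)|\le C\big(\sqrt m\,\|v\|_2\log N+\|v\|_\infty\log^2N\big)
$$
except with probability $2e^{-\log^2N}$. Apply this to $v=\psi_2,\zeta,\zeta'$ on a grid of mesh $N^{-5}$ in $[-N^2,N^2]$. As $q\ge1/N$, the three functions $v*\sigma$ are $CN^4$-Lipschitz. With $z=\epsilon\,\zeta*\sigma$ we obtain, w.o.p.\ and uniformly on that interval,
\begin{equation}\label{small}
\psi_2*\sigma=o(1),\qquad z=o(1),\qquad z'=o(m).
\end{equation}
Also $|z|\le N$ on $\R$.

Let $p=K_h*\one$, so that $\int_0^1(1-p)=\int_{\R\setminus[0,1]}p\le Ch$. We have $K_h*z=\epsilon\,\psi_1*\sigma$. For $x\in[0,1]$, the function $K_h(x-\cdot)$ has mass $O(N^{-4})$ outside $[-N^2,N^2]$. Hence, on $[0,1]$,
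\begin{equation}\label{trunc}
\big|K_h*(z\one)-\epsilon\,\psi*\sigma\big|\le1-p+o(\epsilon).
\end{equation}
Since $\int_0^1z=\int_\R K_h*(z\one)$, relations (\ref{fejer})--(\ref{trunc}) yield
$$
\int_0^1z\le\epsilon/4+o(\epsilon)+Ch .
$$

\medskip\noindent 3. Let $w_1$ be the function given by Lemma~\ref{Lmaj} for the frontier $\one$, and set
$$
w=w_f+(z-\epsilon/2)\one+(w_1-\one).
$$
On the $\mathcal G$-measurable event (\ref{small}), we have $0\le w\le C$, and $w$ oscillates by at most $m\delta=Md$ on each cell. Moreover $K_h*(w_1-\one)\ge1-p$ on $[0,1]$. By (\ref{fejer}) and (\ref{trunc}),
$$
K_h*w(X_i)\ge f(X_i)-\frac\epsilon2+\epsilon\Big(\xi_i-\frac14\Big)-o(\epsilon)\ge f(X_i)-\epsilon+\epsilon\xi_i\ge Y_i .
$$
Apply Lemma~\ref{Ldisc}, with $w$ replaced by $0$ off the event (\ref{small}). It shows that w.o.p.
$$
J^*\le\int w+o(\epsilon)\le C_f-\epsilon/5+C\tau(h).
$$
It remains to note that $\|\fh-f\|_1\ge C_f-J^*$. \CQFD

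\subsection{Proof of Corollary \ref{C2}}

In each case $\tau(h)\le Ch$. It therefore suffices to prove $\|\fh-f\|_1\ge ch$ and to find $M,q$ satisfying (\ref{quant}). Theorem~\ref{T2} then gives $\|\fh-f\|_1\ge c(h+M/n)$.

\medskip\noindent 1. {\em The Gaussian kernel $G$.} Lemma~\ref{Lgauss} gives the bound $ch$. Condition (\ref{quant}) holds with $M=\sqrt{\log n}$ and $q=n^{-1/2}$. The upper bound is Theorem~\ref{T1}, and $\log n\asymp\log N$. This proves (c).

\medskip\noindent 2. {\em The kernel in (a).} Let $a$ be smooth, even and nonnegative, zero on $[-2,2]$, and equal to a constant multiple of $|t|^{-3}(\log|t|)^{-2}$ for $|t|\ge3$. Normalize it so that
$$
K_1(t)=a(t)(1+\cos t^4)
$$
is a density. Then $K_1'$ is bounded and $\int t^2K_1<\infty$, so $K_1$ satisfies B. Take $K=(1-\eta_0)G+\eta_0K_1$, with $\eta_0$ from Lemma~\ref{Lgauss}. That lemma gives the bound $ch$.

For $\omega>0$, the Fourier transform of $K_1$ equals
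$$
\int_0^\infty a(t)\big[2\cos\omega t+\cos(t^4+\omega t)+\cos(t^4-\omega t)\big]dt .
$$
The only stationary point is $t_0=(\omega/4)^{1/3}$, in the last term. Separate it by a smooth cutoff supported in $[t_0/2,2t_0]$. In the remaining integrals each phase $\Phi$ satisfies $|\Phi'|\ge c\omega$ and $|\Phi^{(j)}|\le C|\Phi'|t^{1-j}$ for $j=2,3$. Two integrations by parts show that they contribute $O(\omega^{-2})$.

Near $t_0$, substitute $t=t_0v$. The phase becomes $t_0^4(v^4-4v)$, and $a(t_0v)/a(t_0)$ has derivatives bounded uniformly in $t_0$. The stationary phase formula \cite[Chapter VIII]{St} gives the contribution
$$
\sqrt{\pi/6}\;t_0^{-1}a(t_0)\big[\cos(3t_0^4-\pi/4)+O(t_0^{-4})\big].
$$
Thus, as $\omega\to\infty$,
\begin{equation}\label{asym}
\varphi(\omega)=A(\omega)\big[\cos(b_1\omega^\lambda+b_2)+O(\omega^{-1/2})\big],\qquad A(\omega)\ge c\,\omega^{-s}(\log\omega)^{-2},
\end{equation}
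with $s=\lambda=4/3$ and $b_1>0$. For the kernel in (b), integration by parts gives (\ref{asym}) with $\lambda=1$ and the stated $s$.

\medskip\noindent 3. {\em Condition (\ref{quant}) in (a) and (b).} Take $M=(n/\log^9N)^{1/(s+1)}$ and $q=M^{-s}/\log^6N$. Then $M/n=q/\log^3N$. If $\sqrt M\le\omega\le M$ and $|\varphi(\omega)|<q$, the cosine in (\ref{asym}) is $O(\log^{-4}N)$. This happens on a fraction $O(\log^{-4}N)$ of each period. The set in (\ref{quant}) therefore has measure at most $\sqrt M+CM/\log^4N$, as required. Finally, $M/n\ge n^{-s/(s+1)}/\log^4N$ because $s\ge4/3$.

\medskip\noindent 4. {\em The bound $ch$ in (b).} By (\ref{asym}), $\varphi(\omega_0)=0$ for some $\omega_0>0$. Let
$$
f_N(x)=1+Lh\cos(\omega_0x/h),\qquad L=12(4+1/\omega_0).
$$
Put $\chi(x)=(x(1-x))_+$ and $\Lambda(g)=\int g(x)\chi(x)e^{i\omega_0x/h}dx$. Since $\chi$ is $1$-Lipschitz,
$$
|\Lambda(K_h(\cdot-u))|=\Big|\int K(t)\,[\chi(u+ht)-\chi(u)]\,e^{i\omega_0t}dt\Big|\le h .
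$$
By (\ref{UB}), w.o.p.\ $|\Lambda(\fh)|\le hJ^*\le2h$. On the other hand, $\int\chi=1/6$, and integration by parts gives $|\Lambda(f_N)|\ge Lh/12-h/\omega_0-O(h^2)\ge3h$. Hence $\|\fh-f_N\|_1\ge h$. \CQFD

\subsection{Proof of Theorem \ref{T3}}

\noindent 1. Put $z=e^{2x/h}$ and $z_i=e^{2X_i/h}$, and associate with a function $g$ the function $Tg(z)=e^{x/h}g(x)$. Then
$$
Tf_\alpha(z)=\sum_i\frac{\alpha_ie^{-X_i/h}}{2h}\min(z,z_i).
$$
As $\alpha\ge0$ varies, these are exactly the concave, nondecreasing, piecewise linear functions that vanish at $0$, have knots among the $z_i$ and are eventually constant.

The least concave nondecreasing majorant of the points $(0,0)$ and $(z_i,e^{X_i/h}Y_i)$ is of this form. It corresponds to a feasible function lying below every other feasible function, so it equals $T\fh$. This proves uniqueness. The majorant is computed by sorting and one convex hull scan.

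\medskip\noindent 2. Let $g\ge f$ on $[0,1]$ have a Lipschitz derivative, with
\begin{equation}\label{cone}
h|g'|\le g,\qquad h^2g''\le g\quad\text{a.e.}
\end{equation}
The slope $(Tg)'(z)=\frac12e^{-x/h}(g+hg')$ lies between $0$ and $Tg(z)/z$. Its derivative in $x$ is $(2h)^{-1}e^{-x/h}(h^2g''-g)\le0$. So $Tg$ extends from $[1,e^{2/h}]$ to a concave nondecreasing function on $[0,\infty)$ that vanishes at $0$. By step 1, $\fh\le g$ on $[0,1]$.

If $\beta=2$ and $h_0$ is small, then $g=f$ satisfies (\ref{cone}). If $\beta<2$, extend $f|_{[0,1]}$ to $\R$ by constants when $\beta\le1$, and by its tangents when $\beta>1$. Convolve it with a smooth, even, compactly supported density at scale $b\le1$, and add $Cb^\beta$. The resulting function satisfies, on $[0,1]$,
$$
f\le g\le f+Cb^\beta,\qquad|g'|\le C(1+b^{\beta-1}),\qquad|g''|\le Cb^{\beta-2}.
$$
Take $b=\kappa h^{2/(2-\beta)}$, with $\kappa$ large and then $h_0$ small. Then (\ref{cone}) holds, and
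\begin{equation}\label{above}
\fh\le f+Ch^{2\beta/(2-\beta)}\quad\text{on }[0,1].
\end{equation}
In particular $\fh\le B$ on $[0,1]$ for a constant $B$.

\medskip\noindent 3. For the Laplace kernel, $h|\fh'|\le\fh$ and $h^2\fh''\le\fh$ in the sense of distributions. Split $[0,1]$ into $\lceil1/h\rceil$ equal intervals $[x_j,x_j+\ell]$. On each of them, $t\mapsto\fh(x_j+\ell t)-Bt^2/2$ is concave on $[0,1]$, bounded by $2B$ and $2B$-Lipschitz.

By {\sc Bronshtein}~\cite{Bro}, for $0<\epsilon\le1$ the class of such functions is covered by $\exp(C\epsilon^{-1/2})$ balls of radius $\epsilon$ in the supremum norm. Take $\epsilon=n^{-2/3}$, so that $h^{-1}\epsilon^{-1/2}=N\epsilon\ge N^{1/3}$. We obtain a deterministic family of $e^{CN\epsilon}$ functions, one of which lies between $\fh$ and $\fh+2\epsilon$.

The part of $S$ above that function contains no observation. The union bound used in Lemma~\ref{Llow} gives $\int_0^1(f-\fh)_+\le C\epsilon$ except with probability $e^{-N\epsilon}$. Together with (\ref{above}), this proves the theorem. \CQFD

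\section{Appendix}

\begin{lemma}\label{Lker}
Let $K$ satisfy B, and let $o_j$ be its oscillations on the intervals of a partition of $\R$ into intervals of length $d\le1$. Then $\sum o_j^2\le Cd^{2/3}$. Moreover, $K$ has decay $4/3$.
\end{lemma}

\noindent{\bf Proof.} We have $o_j\le L_Kd$. Since $K$ is nonnegative and Lipschitz, its integral over the $j$th interval is at least $o_j^2/(2L_K)$. Use the first bound for the intervals meeting $[-T,T]$ and the second for the others. This gives
$$
\sum o_j^2\le L_K^2d^2(2T/d+2)+2L_KT^{-2}\int t^2K .
$$
Take $T=d^{-1/3}$ to get the first claim.

Integrating over shifts of the partition yields $\|K(\cdot+d)-K\|_2^2\le Cd^{5/3}$. By Plancherel's identity with $d=1/M$, we get $\int_{M<|\omega|\le2M}\varphi^2\le CM^{-5/3}$. Summing over dyadic values of $M$ completes the proof. \CQFD

\begin{lemma}\label{Lbr}
Let $M\ge1$, $m=\lceil M/h\rceil$ and $r>0$. Then $\mathcal U(r)$ is covered by $e^{Cm}$ brackets of width at most $r/8+C\rho(M)$, where $C$ does not depend on $M$, $h$ or $r$.
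\end{lemma}

\noindent{\bf Proof.} 1. {\em Rounding.} Split $[0,1]$ into $\ell$ equal intervals $E_j$. Consider the functions $v$ with $\ell^{-1}\sum_j\sup_{E_j}|v|\le A\theta$, for given $A,\theta>0$. On each $E_j$, round the infimum of $v$ down and its supremum up to multiples of $\theta$. This produces a bracket of width at most $\ell^{-1}\sum_j\mathrm{osc}_{E_j}v+2\theta$.

The bracket is described by two integer vectors of $\ell_1$ norm at most $(A+1)\ell$. Since $\sum_{j\in\mathbb Z}e^{-|j|}\le3$, at most $(3e^{A+1})^{2\ell}$ brackets arise.

\medskip\noindent 2. {\em Low frequencies.} Let $V$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $V_m=mV(m\,\cdot)$ and $Q=K_h-V_m*K_h$. Every $u=K_h*\nu\in\mathcal U(r)$ splits as
$$
u=V_m*u+Q*\nu .
$$
The first term $v$ satisfies $\int|v|\le Cr$ and $\int|v'|\le mr\int|V'|$. Apply step 1 with $\ell=m\lceil16\int|V'|\rceil$ and $\theta=r/32$. These terms are then covered by $e^{Cm}$ brackets of width at most $r/8$.

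\medskip\noindent 3. {\em Norms for the high frequencies.} Write $\rho=\rho(M)$. If $\rho=0$ then $Q=0$, so assume $\rho>0$. With $\mathcal F$ the Fourier transform, let
$$
\|v\|_{(s)}^2=\int(1+\omega^2/m^2)^s|\mathcal Fv(\omega)|^2d\omega .
$$
The function $\mathcal FQ$ vanishes on $[-m,m]$ and is bounded in modulus by $|\varphi(h\omega)|$. Hence $\|Q\|_{(3/4)}^2\le Cm\rho(mh)^2\le Cm\rho^2$. For the translates $Q_t=Q(\cdot-t)$, the inequality $|e^{ix}-1|\le2|x|^{1/8}$ gives
\begin{equation}\label{shift}
\|Q_t-Q_{t'}\|_{(5/8)}\le C(m|t-t'|)^{1/8}\sqrt m\,\rho .
\end{equation}
We also have, for $m$ equal intervals $E_j$,
\begin{equation}\label{sob}
\frac1m\sum_j\sup_{E_j}|v|^2\le C\|v\|_{(5/8)}^2 .
\end{equation}
Indeed, write $v(\cdot/m)=\Gamma*y$ with $\mathcal F\Gamma(\omega)=(1+\omega^2)^{-5/16}$. Then $\|y\|_2^2\le Cm\|v\|_{(5/8)}^2$. Since $\mathcal F\Gamma$ and its derivative are in $L_2$, we have $\int(1+t^2)\Gamma^2<\infty$. The Cauchy--Schwarz inequality gives $|v(x/m)|^2\le C\int y(t)^2(1+(x-t)^2)^{-1}dt$, and summing over unit intervals proves (\ref{sob}).

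\medskip\noindent 4. {\em A net for the high frequencies.} After scaling, $\nu$ has total variation at most $1$. Let $\pi_j(t)=\lfloor2^jmt\rfloor/(2^jm)$. Let $\mathcal D_j$ consist of $0$ and the functions $\pm(Q_{\pi_j(t)}-Q_{\pi_{j-1}(t)})$, $t\in[0,1]$, where the second term is omitted for $j=0$. This set has at most $5\cdot2^jm$ elements. By (\ref{shift}), each has $\|\cdot\|_{(5/8)}$ norm at most $C2^{-j/8}\sqrt m\,\rho$. Telescoping gives $Q*\nu=\sum_{j\ge0}v_j$, with $v_j$ in the convex hull of $\mathcal D_j$.

Let $k_j=\lfloor m2^{-j/8}\rfloor$. If $k_j\ge1$, draw $k_j$ independent elements of $\mathcal D_j$ with mean $v_j$. Computing the variance shows that some realization of their average is within $C2^{-j/16}\rho$ of $v_j$. If $k_j=0$, the function $0$ has the same property. For $k_j\ge1$, the number of possible averages is at most
$$
\big(e(1+5\cdot2^jm/k_j)\big)^{k_j}\le\exp\big(C(j+1)2^{-j/8}m\big).
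$$
Summing over $j$, we obtain a set of $e^{Cm}$ functions that approximates every $Q*\nu$ within $C\rho$ in $\|\cdot\|_{(5/8)}$.

By (\ref{sob}), each remainder $v$ satisfies $m^{-1}\sum_j\sup_{E_j}|v|\le C\rho$. Step 1, with $\ell=m$ and $\theta=\rho$, covers the remainders by $e^{Cm}$ brackets of width $C\rho$. Adding the brackets of step 2, the elements of the net and these last brackets proves the lemma. \CQFD

\begin{lemma}\label{Lgauss}
There is an absolute constant $\eta_0\in(0,1/2)$ with the following property. Let $K=(1-\eta_0)G+\eta_0K_1$, where $G$ is the standard Gaussian density and $K_1$ satisfies B; the choice $K_1=G$ is allowed. Under A1 and A2, for all small $h$ and all $\alpha\ge0$,
$$
\|f_\alpha-f\|_1\ge\eta_0f(0)h .
$$
\end{lemma}

\noindent{\bf Proof.} 1. Let $c_0$ be the infimum of $\|G*\mu-1\|_1$ over finite positive measures $\mu$ on $[0,\infty)$. We claim that $c_0>0$.

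Otherwise there are functions $H_j(x)=\int e^{xu}G(u)\,d\mu_j(u)$ converging to $e^{x^2/2}$ in $L_1[0,1]$. They are nondecreasing, so $H_j(1/2)$ is bounded. They have nonnegative Taylor coefficients, so they are uniformly bounded on the complex disc of radius $1/2$. By Montel's theorem, a subsequence converges to $e^{x^2/2}$ locally uniformly in that disc. The Cauchy--Schwarz inequality $H_j''(0)^2\le H_j'(0)H_j'''(0)$ then becomes $1\le0$ in the limit, which is absurd.

\medskip\noindent 2. Suppose that the conclusion fails. Rescaling gives a positive measure $\mu$ on $[0,1/h]$ with
$$
\int_0^{1/h}|K*\mu-F|<\eta_0,\qquad F(x)=f(hx)/f(0).
$$
Here $|F(x)-1|\le Chx$. Integrate $K*\mu\ge G*\mu/2$ over $[j,j+1]$, or over $[j-1,j]$ if $j+1>1/h$. This gives $\mu([j,j+1])\le C_1+Ch(j+1)$, with $C_1$ absolute. Consequently
$$
\int_0^1K_1*\mu\le\sum_{j\ge0}\mu([j,j+1])\int_{j-1}^{j+1}K_1\le2C_1+O(h).
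$$
It follows that
$$
c_0\le\|(1-\eta_0)G*\mu-1\|_1\le\eta_0(1+2C_1)+O(h).
$$
This is impossible for small $h$ if $\eta_0(1+2C_1)<c_0$. \CQFD

\end{document}
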